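# The Cost of Many Objectives: Lexicographic Linear Bandits with Adaptive Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lexicographic stochastic linear bandits with $m$ objectives, dimension $d$, horizon $T$ and at most $K$ arms per round. The arm sets are adaptive: they may depend on the unknown parameters and on past rewards. For a fixed trade-off parameter $\lambda\in(0,1)$, Xue et al. (2025a) prove a regret bound of $\widetilde O(d\sqrt T)$ and indicate an improvement to $\widetilde O(\sqrt{dT})$ for finite arm sets. Both bounds depend on $m$ only logarithmically. We show that for fixed $\lambda\in(0,1)$, $K\ge2$, $3\le m\le d$ and $T\ge4d^2$, the minimax regret of the worst objective is
$$(m\min\{K,d\})^{1/4}\sqrt{dT}$$
up to logarithmic factors. Thus the finite-arm improvement fails for adaptive sets of just two arms, and $d\sqrt T$ is already the right rate with $d$ arms and $d$ objectives. For two arms, the polynomial dependence on $m$ disappears when $\lambda=0$. Our upper bounds are information-theoretic and use inefficient algorithms.

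## Introduction

Many sequential decision problems have several objectives of unequal importance. A recommender may care first about safety, then about relevance, and only then about revenue. It typically chooses from a short list of candidates, prepared by another system that has seen the same feedback. Such problems are described by lexicographic bandits with small, adaptively chosen arm sets.

We use the multiobjective stochastic linear bandit (MOSLB) model of Xue et al. (2025a). In round $t\in[T]$, the agent sees a set $\mathcal D_t$ of at most $K$ vectors in the unit ball of $\mathbb R^d$. It plays $x_t\in\mathcal D_t$ and observes
$$y_t^i=\langle\theta^i,x_t\rangle+\xi_t^i,\qquad i\in[m].\tag{1}$$
The unknown vectors satisfy $\|\theta^i\|\le1$. Given the past and $x_t$, each $\xi_t^i$ is centered and 1-sub-Gaussian. The arm sets are **adaptive**: $\mathcal D_t$ may depend on the $\theta^i$, on all earlier arms and rewards, and on private randomness.

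Let $x_t^*$ maximize $(\langle\theta^1,x\rangle,\dots,\langle\theta^m,x\rangle)$ over $\mathcal D_t$ in lexicographic order. The general regret of objective $i$ is
$$R^i(T)=\sum_{t=1}^T\Delta_t^i(x_t),\qquad \Delta_t^i(x)=\langle\theta^i,x_t^*-x\rangle.\tag{2}$$
The agent knows a trade-off parameter $\lambda\ge0$ such that
$$-\Delta_t^i(x)\le\lambda\max_{j<i}\Delta_t^j(x)\qquad\text{for all } t,\ x\in\mathcal D_t,\ i\ge2.\tag{3}$$
We write $\Lambda^i=1+\lambda+\dots+\lambda^{i-1}$ and define the minimax regret
$$\mathfrak R=\inf_{\text{agent}}\ \sup_{\text{environment}}\ \max_{i\in[m]}\mathbb E R^i(T).$$

The MTLO algorithm of Xue et al. (2025a, Theorem 2) has regret $\widetilde O(\Lambda^i d\sqrt T)$, and its confidence sets remain valid for adaptive arm sets. Their Remark 3 improves this to $\widetilde O(\Lambda^i\sqrt{dT})$ for finitely many arms by appealing to Chu et al. (2011), whose technique assumes arm sets fixed in advance. For $\lambda<1$ we have $\Lambda^i\le1/(1-\lambda)$, so both bounds suggest that additional objectives are almost free. We ask how far their Theorem 2 can be improved on finite arm sets that remain adaptive. Our results are as follows.

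- **Lower bound (Theorem 1).** For fixed $\lambda>0$, $K\ge2$, $m\ge3$ and $T\ge4d^2$, we prove $\mathfrak R=\widetilde\Omega\big((\min\{K,d\}\min\{m,d\})^{1/4}\sqrt{dT}\big)$.
- **Upper bound (Theorem 2).** We give an algorithm with expected regret $\widetilde O\big(\Lambda^i(m\min\{K,d\})^{1/4}\sqrt{dT}\big)$. This matches Theorem 1 for fixed $\lambda\in(0,1)$ and $m\le d$.
- **The role of conflict (Theorem 3).** For $K=2$ and $\lambda=0$, we have $\mathfrak R=\widetilde O(\sqrt{dT})$.

The main obstacle to the lower bound is that the terms of (2) can be negative. Forcing many mistakes is not enough, since an agent that later discovers its mistakes may be able to repay them. We therefore construct two worlds whose optimal rewards differ substantially, but whose entire histories have almost the same law.

## Related Work

This section reviews the closest results and the techniques we borrow. We write $\|x\|_V=\sqrt{x^\top Vx}$, and TV denotes total variation distance.

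### Stochastic Bandits

For one objective and unrestricted arm sets, the minimax regret is $\widetilde\Theta(d\sqrt T)$ (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). For finite arm sets fixed in advance, it is $\widetilde\Theta(\sqrt{dT})$ (Chu et al. 2011). For adaptive sets, Foster and Rakhlin (2020) obtain $\widetilde O(\sqrt{KdT})$. Lattimore (2023) shows that adaptive covariates make it harder to estimate a fixed linear functional.

The closest work is Jin (2026), which settles the single-objective problem with adaptive sets. For $T\ge d^2$, the rate is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ when $K\le d$, and $\widetilde\Theta(d^{3/4}\sqrt T)$ when $K\ge d$ is polynomial in $d$. Three ingredients of our proofs appear there:

- planting a good arm in a Gaussian posterior while controlling the trace of its precision;
- describing an accurate predictor by a short sequence of repairs;
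- exploring with an optimal design.

Jin's lower-bound analysis discloses the planted arm after each block. This is harmless when every regret term is nonnegative, but it cannot be done here. Our main new ingredient is a way to conceal the optimal arms until the end of the game.

Our construction for a single arm set uses moment matching (Lepski, Nemirovski, and Spokoiny 1999). It also draws on dual polynomials for OR and bounded indistinguishability (Špalek 2008; Bogdanov et al. 2016), and on a direct-product argument in the style of Shaltiel (2003). Our algorithms use pairwise tests, as in Scheffé tournaments (Devroye and Lugosi 2001), and inverse-gap exploration rates (Abe and Long 1999).

### Multiobjective Bandits

Hüyük and Tekin (2021) study lexicographic multi-armed bandits. Xue et al. (2025a) treat the linear model under (3), and we reuse their arm filter and their division of a round into stages. Later work gives a lower bound in $\lambda$ and $T$ for Lipschitz bandits (Xue et al. 2025b), an $\widetilde O(\Lambda^i\sqrt{KT})$ bound for multi-armed bandits (Xue et al. 2025c), and upper bounds for low-rank matrix bandits (Xue et al. 2026). These three papers have fixed arm sets. We know of no earlier lower bound for MOSLB that grows polynomially with $m$ while $\Lambda^m$ stays bounded.

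## Lower Bound

We first hide the best arm of a single arm set. We then embed many such sets in one linear bandit.

### Warm-up: One Arm Set

Fix integers $K\ge2$ and $r\ge1$. For $h\in\{+,-\}$, let $I$ have the law of $\mathrm{Bin}(2r,\frac12)-r$, conditioned to be even if $h=+$ and odd if $h=-$. We define a distribution $\nu_h$ of *heights* $z\in\mathbb Z^K$. Always $z_1=1$, and unspecified heights are zero.

- If $K\le2r^2$, set $z_2=2I^2$.
- If $K>2r^2$, fix $r^2$ disjoint groups of $\lfloor(K-1)/r^2\rfloor$ indices in $\{2,\dots,K\}$. Activate a uniformly random set of $I^2$ groups. In each active group $g\in[r^2]$, give height $1+g$ to one index, chosen independently and uniformly.

**Lemma 1.** *These distributions have the following properties.*

*(a) Almost surely, $z$ has a unique largest coordinate and $\|z\|\le3r^3$.*

*(b) The largest coordinate is the first with probability at least $r^{-1/2}$ under $\nu_+$, and with probability zero under $\nu_-$.*

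*(c) Draw $z\sim\nu_h$, and let any procedure make $n$ adaptive pulls of $K$ arms with rewards $\mathcal N(\epsilon z_l,1)$. If $n\epsilon^2\le K/(32r^{10})$, the laws of its transcript for $h=+$ and $h=-$ are within $2^{-r}$ in TV.*

The proof is in Appendix A.

### Full Construction: Two Worlds

A rough calculation explains the rate. The adversary can keep an unknown component of squared norm about $d^2/T$ in each $\theta^j$. This pays for $M\approx d^2/(T\epsilon^2)$ arm sets with gap $\epsilon$, and each set can be offered for about $K/\epsilon^2$ rounds. When objective $j$ is used up, the adversary moves into its kernel, so that objective $j+1$ determines the optimal arm. Solving $mMK/\epsilon^2\approx T$ gives $\epsilon\approx(Km)^{1/4}\sqrt{d/T}$.

Later rewards could still reveal the heights of earlier arms. To prevent this, the adversary takes the part of $\theta^j$ that explains a block of observations and samples a second explanation from the other world. All later arms are orthogonal to both. This costs only two dimensions per block.

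**Parameters.** Suppose that $d$ exceeds a large universal constant, $T\ge4d^2$, $m\ge3$ and $0<\lambda\le1$. Put
$$p=d-1,\quad q=\lfloor d/12\rfloor,\quad D=q+1,\quad r=\lceil4\log_2d\rceil,\quad J=\min\{m-2,q\},$$
and replace $K$ by $\min\{K,q\}$. Let $M=\lfloor q/\sqrt{KJ}\rfloor$. Set $(N,B)=(1,M)$ if $K\le J$, and $(N,B)=(M,1)$ otherwise. Finally, let
$$n=\Big\lfloor\frac T{JM}\Big\rfloor,\qquad\sigma^2=\frac pT,\qquad\tau=\frac1{N\sigma^2},\qquad\epsilon=\frac{(KJ)^{1/4}}{100r^5}\sqrt{\frac qT}.$$
Since $q/(2\sqrt{KJ})\le M\le q/\sqrt{KJ}$, we have
$$JN\le q,\qquad BK\le q,\qquad n\epsilon^2\le\frac K{32r^{10}},\qquad M\epsilon^2\le\frac{q^2}{10^4r^{10}T}.\tag{4}$$
There are $J$ phases, each consisting of $N$ blocks. A block offers $B$ arm sets for $n$ rounds each. This takes $T'=JMn\ge T/2$ rounds, after which the arm set is $\{0\}$.

**Objectives.** Draw $\phi^1,\dots,\phi^J$ independently from $\mathcal N(0,\sigma^2I_p)$, and set
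$$\theta^j=(\phi^j,0)\ \ (j\le J),\qquad\theta^{J+1}=(0,\lambda\epsilon),\qquad\theta^{J+2}=-\theta^{J+1}.$$
Any remaining objectives are zero. All noise is independent standard Gaussian. Let $v_t\in\mathbb R^p$ consist of the first $p$ coordinates of $x_t$. With sums over all past rounds, define
$$V=\sigma^{-2}I_p+\sum_tv_tv_t^\top,\qquad\hat\phi^j=V^{-1}\sum_tv_ty_t^j.$$

**Phases.** The adversary keeps an ordered list $F$ of vectors, initially empty. At the start of phase $j$, it appends $\hat\phi^j$ to $F$ and sets $e=\phi^j-\hat\phi^j$. It then runs $N$ blocks, each of which updates $e$. At the end of the phase, it appends $e$ to $F$.

The *state* $\mathcal S$ consists of $F$, the phase and block counters, and the history seen by the agent, with the arms of each set labeled. We write $P=V+b\tau I_p$, where $b$ is the number of completed blocks in the current phase. We will show that $e\sim\mathcal N(0,P^{-1})$ given $\mathcal S$.

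**A block of phase $j$ in world $h\in\{+,-\}$.**

1. *Split.* Let $C=P^{-1}-(P+\tau I_p)^{-1}$. Write $e=a+e'$, where $a\sim\mathcal N(0,C)$ and $e'\sim\mathcal N(0,(P+\tau I_p)^{-1})$ are independent given $\mathcal S$. The adversary does this by drawing $a$ from its conditional law given the sum $e$.

2. *Whiten.* As a function of $\mathcal S$, choose $W\in\mathbb R^{p\times D}$ with columns orthogonal to $F$, such that $W^\top CW=I_D$ and $\|W\|_{\rm op}^2\le42N/\sigma^2$. Let $\zeta=W^\top a$.

3. *Plant.* Draw $B$ independent samples from $\nu_h$ and concatenate them into $z\in\mathbb Z^{BK}$. Extend $z/(3r^3\sqrt B)$ to a unit vector $\alpha\in\mathbb R^D$, using zeros and a nonnegative last coordinate. Draw a Haar orthogonal matrix $O$ conditioned on $O\alpha=\zeta/\|\zeta\|$, and let $o_l$ be its columns. Put
$$G=\frac{3r^3\sqrt B\,\epsilon}{\max\{\|\zeta\|,\sqrt D/2\}}\,W.$$
Since $O^\top\zeta=\|\zeta\|\alpha$, for $l\le BK$ we have
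$$\langle a,Go_l\rangle=\epsilon'z_l,\qquad\epsilon'=\epsilon\min\{1,2\|\zeta\|/\sqrt D\}.\tag{5}$$

4. *Play.* Divide $Go_1,\dots,Go_{BK}$ into $B$ consecutive sets of size $K$. Append the coordinate $1/2$ to the first vector of each set, and $0$ to the others. Offer each set for $n$ rounds. Let $\mathcal T$ be the resulting transcript of arm sets, choices and rewards.

5. *Conceal.* With sums over this block, put
$$P'=P+\tau I_p+\sum_tv_tv_t^\top,\qquad u=a+P'^{-1}\sum_tv_t\big(y_t^j-\langle a,v_t\rangle\big).$$
Set $u^h=u$. Using fresh randomness, draw $u^{-h}$ from the conditional law of $u$ given $(\mathcal S,\mathcal T)$ *in world $-h$*. Append $u^+,u^-$ to $F$, in that order, and replace $e$ by $e-u$.

Every step uses only the unknown vectors, the past and private randomness, so this is an adaptive rule.

**Proposition 1.** *For every agent, the construction is well defined and its arms have norm at most one. Moreover:*

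*(a) The laws of the agent's entire history in the two worlds are within $d^{-2}$ in TV.*

*(b) Suppose $\lambda\epsilon\ge20\sigma\sqrt r$. In either world, with probability at least $1-2/d$, all $\|\theta^i\|\le1$, condition (3) holds, and the optimal arm of every planted set is the one with the largest height.*

By Lemma 1(b), the first arm is sometimes optimal in world $+$ and never in world $-$. Playing it too rarely hurts objective $J+1$, and playing it too often hurts objective $J+2$. This yields our main result, which is proved together with Proposition 1 in Appendix B.

**Theorem 1.** *There is a universal $c>0$ such that, for adaptive arm sets and all $d\ge1$, $K\ge2$, $m\ge3$, $\lambda>0$ and $T\ge4d^2$,*
$$\mathfrak R\ge\frac{c\min\{\lambda,1\}}{\log^{11/2}(2d)}\big(\min\{K,d\}\min\{m,d\}\big)^{1/4}\sqrt{dT}.$$

**Remark 1.** Fix $\lambda\in(0,1)$ and take $K=2$, $m=d$. Each objective alone can be learned with regret $\widetilde O(\sqrt{dT})$, yet $\mathfrak R=\widetilde\Omega(d^{3/4}\sqrt T)$. Hence Remark 3 of Xue et al. (2025a) does not extend to adaptive sets, even with two arms. Its high-probability form fails too, because failure probability $1/T$ would give a bound in expectation. We do not dispute that remark for sets fixed in advance.

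**Remark 2.** For fixed $\lambda\in(0,1)$ and $K,m\ge d$, Theorem 1 gives $\widetilde\Omega(d\sqrt T)$. So MTLO is optimal up to logarithms with only $d$ arms per round. With one objective and polynomially many arms, the rate is at most $\widetilde O(d^{3/4}\sqrt T)$ (Jin 2026).

## Algorithm

We now match the lower bound with an algorithm called Betting under Lexicographic Ordering (BLO).

### Arm Filter

Given $\mathcal A\subseteq\mathcal D_t$, estimates $\hat\mu^i(x)$ and a width $\omega$, start from $\mathcal A^0=\mathcal A$ and set
$$\mathcal A^i=\Big\{x\in\mathcal A^{i-1}:\hat\mu^i(x)\ge\max_{x'\in\mathcal A^{i-1}}\hat\mu^i(x')-(4\Lambda^i-2)\omega\Big\}.$$
We write $\mathrm{LOAF}(\mathcal A,\hat\mu,\omega)=\mathcal A^m$. The next lemma is a deterministic form of Proposition 1 of Xue et al. (2025a).

**Lemma 2.** *Suppose that (3) holds, $x_t^*\in\mathcal A$, and $|\hat\mu^i(x)-\langle\theta^i,x\rangle|\le\omega$ for all $i$ and $x\in\mathcal A$. Then $x_t^*\in\mathcal A^m$, and $\Delta_t^i(x)\le4\Lambda^i\omega$ for all $i$ and $x\in\mathcal A^m$.*

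### Betting Approach

Let $k=\min\{K,d\}$, $\kappa=(km\log(4KmT))^{1/4}$ and $\epsilon_s=2^{-s}$. Let $S$ be the least positive integer with $\epsilon_S\le\kappa\sqrt{d/T}$.

A *forecaster* is a tuple $f=(f^1,\dots,f^m)$ of vectors in $\mathbb R^d$. Its prediction $\bar f^i(x)$ is $\langle f^i,x\rangle$ clipped to $[-1,1]$. Each stage $s\in[S]$ keeps a matrix $V_s$, initially $I_d$. It also keeps a countable pool of forecasters with weights $w$ summing to one, initially concentrated on zero. Given a candidate set $\mathcal A$, the pool can branch or bet.

**Branching.** A *repair* is a triple $(i,x,\pm)$ with $i\in[m]$ and $x\in\mathcal A$. It acts by
$$f^i\leftarrow f^i\pm(\kappa^2/\epsilon_s)V_s^{-1}x.\tag{6}$$
Each forecaster is replaced by one child for every finite list of repairs, including the empty list. A list of length $j$ receives the fraction $(1-\frac1{2T})(4Tm|\mathcal A|)^{-j}$ of its parent's weight. These fractions sum to one.

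**Betting.** By Kiefer and Wolfowitz (1960), there is a distribution on $\mathcal A$ whose second moment matrix $Q$ has range $\operatorname{span}\mathcal A$ and satisfies $x^\top Q^\dagger x\le\dim\operatorname{span}\mathcal A\le k$ for all $x\in\mathcal A$. The agent plays $x_t$ from this distribution and forms $\hat y^i(x)=x^\top Q^\dagger x_t\,y_t^i$. This estimate has mean $\langle\theta^i,x\rangle$ and second moment at most $2k$.

For each unordered pair $\{f,g\}$, fix in advance a pair $(i,x)\in[m]\times\mathcal A$ maximizing $|\bar f^i(x)-\bar g^i(x)|$. We say that $f$ and $g$ *disagree* if this maximum exceeds $4\epsilon_s$. In that case, put
$$\beta(f,g)=\frac{\epsilon_s}{6k}\operatorname{sgn}\big(\bar f^i(x)-\bar g^i(x)\big)\Big(\hat y^i(x)-\frac{\bar f^i(x)+\bar g^i(x)}2\Big).$$
Otherwise put $\beta(f,g)=0$. The weights are updated simultaneously by
$$w(f)\leftarrow w(f)\Big(1+\sum_gw(g)\tanh\beta(f,g)\Big).\tag{7}$$
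Since $\beta$ is antisymmetric, the weights still sum to one.

**Algorithm 1: BLO.** In round $t$, set $\mathcal A=\mathcal D_t$. For $s=1,\dots,S$:

1. If some $x\in\mathcal A$ has $\|x\|_{V_s^{-1}}>\epsilon_s/\kappa$, play it and set $V_s\leftarrow V_s+xx^\top$. Then update $f^i\leftarrow f^i+V_s^{-1}x(y_t^i-\langle f^i,x\rangle)$ for all $i$ and all $f$ in pool $s$, and end the round.
2. Branch pool $s$.
3. With probability $\epsilon_S/\epsilon_s$, bet in pool $s$ and end the round.
4. Otherwise, draw $g$ from pool $s$ according to its weights, and set $\mathcal A\leftarrow\mathrm{LOAF}(\mathcal A,\bar g,5\epsilon_s)$.

Every round ends by stage $S$, where the probability in step 3 is one.

**Theorem 2.** *Suppose that (1) and (3) hold, with adaptive arm sets of size at most $K$. For every $i\in[m]$, BLO satisfies*
$$\mathbb E\sum_{t=1}^T\max\{\Delta_t^i(x_t),0\}\le2120\,\Lambda^i\ell^2\big(m\min\{K,d\}\log(4KmT)\big)^{1/4}\sqrt{dT},$$
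*where $\ell=1+\log(1+T)$.*

Lemma 2 and Theorem 2 are proved in Appendix C.

**Remark 3.** For fixed $\lambda\in(0,1)$, $K\ge2$, $3\le m\le d$ and $T\ge4d^2$, Theorems 1 and 2 give
$$\mathfrak R=\widetilde\Theta\big((m\min\{K,d\})^{1/4}\sqrt{dT}\big),$$
where the notation hides constants depending on $\lambda$ and powers of $\log(KT)$. Theorem 2 gives no credit for negative regret, while Theorem 1 gives full credit. In this range, cancellation therefore improves the minimax rate by at most logarithmic factors.

## Further Discussion

One might attribute the factor $m^{1/4}$ to the larger number of unknown parameters. For two arms, that alone does not explain it. When $\lambda=0$ there are still $m$ unknown vectors, but the optimal arm maximizes all of them, and the factor disappears.

**Theorem 3.** *For adaptive arm sets with $K=2$ and $\lambda=0$,*
$$\mathfrak R\le4+300\sqrt{T\big(d\log(3T)+\log m\big)}.$$

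The proof is in Appendix D. Without conflict, an objective that prefers one of two arms thereby identifies the optimal arm. With conflict, any earlier objective can overrule it. The benchmark of a late objective then depends on all earlier objectives, and our adversary uses up their uncertainty one at a time.

## Conclusion and Future Work

We determined the minimax regret of lexicographic linear bandits with finite adaptive arm sets, up to logarithmic factors, for fixed $\lambda\in(0,1)$, $3\le m\le d$ and $T\ge4d^2$. In this range, objectives and arms enter with the same exponent $1/4$ as long as $K\le d$.

Our bounds leave a gap when $m>d$ and $K<d$, and they do not determine the dependence on $\lambda$. We have not optimized the logarithmic factors. It also remains to find an efficient algorithm with the guarantee of Theorem 2.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.

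Abe, N.; and Long, P. M. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.

Chu, W.; Li, L.; Reyzin, L.; and Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.

Dani, V.; Hayes, T. P.; and Kakade, S. M. 2008. Stochastic linear optimization under bandit feedback. *COLT*.

Devroye, L.; and Lugosi, G. 2001. *Combinatorial Methods in Density Estimation*. Springer.

Foster, D. J.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Hüyük, A.; and Tekin, C. 2021. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6).

Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

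Kiefer, J.; and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12.

Lattimore, T. 2023. A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Shaltiel, R. 2003. Towards proving strong direct product theorems. *Computational Complexity*, 12.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Xue, B.; Lin, X.; Zhang, X.; and Zhang, Q. 2025a. Multiple trade-offs: An improved approach for lexicographic linear bandits. *AAAI*.

Xue, B.; Cheng, J.; Liu, F.; Wang, Y.; Zhang, L.; and Zhang, Q. 2025b. Lexicographic Lipschitz bandits: New algorithms and a lower bound. *JMLR*, 26(223).

Xue, B.; Wan, Y.; Lu, Z.; and Zhang, Q. 2025c. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. arXiv:2511.05802.

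Xue, B.; Cheng, J.; Jing, H.; Li, H.; and Qiu, S. 2026. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

## Appendix A: Proof of Lemma 1

The positive heights are distinct, and $\|z\|^2\le\max\{1+4r^4,(r^2+1)^3\}\le9r^6$. This proves (a).

The first height is the largest exactly when $I=0$. This has probability $2\binom{2r}r4^{-r}\ge r^{-1/2}$ for $h=+$, and probability zero for $h=-$. This proves (b).

For (c), recall that $\sum_{i=-r}^r(-1)^i\binom{2r}{r+i}\psi(i)=0$ for every polynomial $\psi$ of degree below $2r$. Hence
$$\mathbb E_+\psi(I^2)=\mathbb E_-\psi(I^2)\qquad\text{whenever }\deg\psi<r.\tag{8}$$

**Case $K\le2r^2$.** Give the procedure $n$ samples of arm 2. Their normalized sum is sufficient and has law $\mathcal N(\delta,1)$, where $\delta=2\epsilon\sqrt nI^2$ satisfies $|\delta|\le1/2$. Its density relative to $\mathcal N(0,1)$ is $\sum_s\delta^sH_s/s!$, where the Hermite polynomials satisfy $\mathbb E|H_s|\le\sqrt{s!}$. By (8), the terms with $s<r$ agree in the two mixtures. Thus $\mathrm{TV}\le\frac12\sum_{s\ge r}2^{-s}=2^{-r}$.

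**Case $K>2r^2$.** Let $L=r^2$, and let $K_0\ge K/(2L)$ be the group size. Let $\mathbb P_0$ be the transcript law for heights $(1,0,\dots,0)$. Let $1+X_g$ be the likelihood ratio, relative to $\mathbb P_0$, of activating only group $g$, averaged over its chosen index. It depends only on the pulls in group $g$.

The likelihood ratio under $\nu_h$ is the average of $\prod_{g\text{ active}}(1+X_g)$ over the active set, which equals
$$\sum_{U\subseteq[L]}\mathbb P_h(\text{all groups in }U\text{ are active})\prod_{g\in U}X_g.$$
The coefficient of $U$ is $\mathbb E_h\binom{I^2}{|U|}/\binom L{|U|}$. By (8), it does not depend on $h$ when $|U|<r$. Therefore
$$\mathrm{TV}\le\frac12\sum_{|U|\ge r}\mathbb E_0\prod_{g\in U}|X_g|.\tag{9}$$

First consider a procedure that makes at most $n$ pulls, all in group $g$. By convexity and the chain rule, the KL divergence from $\mathbb P_0$ to the mixture activating $g$ is at most $n(2L\epsilon)^2/(2K_0)$. Pinsker's inequality gives
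$$\mathbb E_0|X_g|\le2L\sqrt{n\epsilon^2/K_0}\le1/(2L).$$

For a history of pulls in group $g$, let $Y_g$ be the largest expected final value of $|X_g|$ attainable under $\mathbb P_0$, with stopping allowed and at most $n$ pulls of that group in total. Then $Y_g\ge|X_g|$, and initially $Y_g\le1/(2L)$. A pull in group $g$ does not increase $Y_g$ in expectation, and it leaves the other $Y_{g'}$ unchanged. So $\prod_{g\in U}Y_g$ is a supermartingale under any procedure, and $\mathbb E_0\prod_{g\in U}|X_g|\le(2L)^{-|U|}$. Now (9) gives
$$\mathrm{TV}\le\frac12\sum_{s\ge r}\binom Ls(2L)^{-s}\le2^{-r}.\qquad\blacksquare$$

## Appendix B: Proofs of Proposition 1 and Theorem 1

We regard the agent as a sequence of probability kernels from its history to arms.

### The construction is well defined

Suppose that all earlier $v_t$ have norm at most $1/2$. Then
$$\operatorname{tr}P\le p/\sigma^2+T/4+N\tau p\le3p/\sigma^2.$$
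So the eigenvectors of $P$ with eigenvalue at most $6/\sigma^2$ span a space of dimension at least $p/2$. Since $\tau\le\sigma^{-2}$, the eigenvalues of $C$ on this space are at least $\tau\sigma^4/42=\sigma^2/(42N)$.

By (4), $|F|\le J(2N+2)\le4q$, and $p/2-4q\ge D$ for large $d$. We can thus choose $D$ orthonormal vectors in this space that are orthogonal to $F$. If they form the columns of $U$, then $W=U(U^\top CU)^{-1/2}$ satisfies step 2. Moreover,
$$\|G\|_{\rm op}^2\le9r^6B\epsilon^2\cdot\frac4D\cdot\frac{42NT}p=\frac{1512\,r^6M\epsilon^2T}{Dp}\le\frac14.$$
This continues the induction and shows that all arms lie in the unit ball.

We next prove that, before and after each block of phase $j$, the following hold in both worlds.

- **(I1)** The vectors $\phi^1,\dots,\phi^{j-1}$ and $\phi^j-e$ lie in $\operatorname{span}F$.
- **(I2)** Given $\mathcal S$, the vectors $e,\phi^{j+1},\dots,\phi^J$ are independent, with $e\sim\mathcal N(0,P^{-1})$ and $\phi^i\sim\mathcal N(\hat\phi^i,V^{-1})$.

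They hold before the first block. Suppose they hold before some block. Its arms have first $p$ coordinates orthogonal to $F$. By (I1), the mean reward is therefore $0$ for objectives $i<j$, $\langle a+e',v_t\rangle$ for objective $j$, and $\langle\phi^i,v_t\rangle$ for $j<i\le J$. The remaining objectives have known means.

Thus the Gaussian laws in (I2), steps 1–4 and the formula for $u$ specify a law of $(\mathcal T,u)$ for each state and each sign $h$, whichever world produced the state. Write this law as
$$Q_h(d\mathcal T\mid\mathcal S)\,Q_h(du\mid\mathcal S,\mathcal T),$$
fixing a version of each conditional kernel. These kernels define the draw in step 5.

Condition on $(\mathcal S,a,z,O)$. The arm sets are then fixed, and $e',\phi^{j+1},\dots,\phi^J$ remain independent Gaussians with unchanged laws. The agent's action probabilities do not involve these vectors, and the reward likelihood factors over objectives. By Bayes' rule, after further conditioning on $\mathcal T$, the vectors are still independent. Each $\phi^i$ has the updated law in (I2), and $e'\sim\mathcal N(u-a,P'^{-1})$. Hence
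$$e-u=e'-(u-a)\sim\mathcal N(0,P'^{-1}).$$

The joint conditional law of $(e-u,\phi^{j+1},\dots,\phi^J)$ depends only on $(\mathcal S,\mathcal T)$. Also, $u$ is a function of the conditioning variables, and $u^{-h}$ is drawn from $(\mathcal S,\mathcal T)$ with fresh randomness. So (I2) holds for the new state. Property (I1) holds because $u$ is appended to $F$.

At the end of a phase, appending $e$ puts $\phi^j$ in $\operatorname{span}F$. By independence, it does not change the laws of the later vectors. Both properties therefore hold at the start of the next phase.

### Proof of Proposition 1(a)

Given $\mathcal S$, the vector $\zeta$ is standard Gaussian and independent of $(z,e',\phi^{j+1},\dots,\phi^J)$. Its direction is uniform and independent of its norm. Consequently, $O$ is Haar distributed even given $z$, $\|\zeta\|$, $e'$ and the later $\phi^i$. Thus, given $\mathcal S$,
$$z,\quad O,\quad\|\zeta\|,\quad e',\quad\phi^{j+1},\dots,\phi^J\quad\text{are independent,}\tag{10}$$
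and only the law of $z$ depends on $h$.

Condition on all variables in (10) except $z$. The arms are then known, as are the means of all objectives other than $j$. By (5), objective $j$ has means $\epsilon'z_l$ plus known shifts, where $\epsilon'\le\epsilon$ is known. By (4), Lemma 1(c) applies to each of the $B$ independent height vectors in turn. Averaging over the conditioning gives
$$\mathrm{TV}\big(Q_+(d\mathcal T\mid\mathcal S),\,Q_-(d\mathcal T\mid\mathcal S)\big)\le B2^{-r}.$$

In world $h$, the data added to the state by the block have law
$$Q_h(d\mathcal T\mid\mathcal S)\;Q_+(du^+\mid\mathcal S,\mathcal T)\;Q_-(du^-\mid\mathcal S,\mathcal T).$$
The last two factors do not depend on $h$. Hence the transition kernels of the state differ by at most $B2^{-r}$ per block. Between phases they are identical, because $\hat\phi^j$ is a function of the state and $e\sim\mathcal N(0,P^{-1})$ in both worlds. Summing over blocks, the final states are within $JM2^{-r}\le d^{-2}$ in TV. $\blacksquare$

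### Proof of Proposition 1(b)

Gaussian norm concentration and a union bound show that, for large $d$, the following hold with probability at least $1-1/d$:

- every $\phi^j$ and every $e'$ has norm at most $2\sigma\sqrt p\le1$;
- every $\zeta$ has norm at least $\sqrt D/2$, so $\epsilon'=\epsilon$.

Here we used that the conditional covariance of $e'$ is at most $\sigma^2I_p$. Also $\|\theta^{J+1}\|=\|\theta^{J+2}\|=\lambda\epsilon\le1$.

Fix a block of phase $j$, an index $l\le BK$, and $\psi\in\{e',\phi^{j+1},\dots,\phi^J\}$. By (10), $o_l$ is uniform on the sphere and independent of $(G,\psi)$. The spherical cap bound gives
$$\mathbb P\Big(|\langle\psi,Go_l\rangle|>\tfrac12\|\psi\|\sqrt{2r/D}\Big)\le2e^{-r}.$$
There are at most $q^3$ such choices in the whole game. Moreover, $2q^3e^{-r}\le1/d$ and $p/D\le12$. So with probability at least $1-2/d$, the norm bounds hold and all these inner products satisfy
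$$|\langle\psi,Go_l\rangle|\le5\sigma\sqrt r\le\lambda\epsilon/4.$$

On this event, consider an arm set of phase $j$. Objectives $1,\dots,j-1$ vanish on it. Heights are integers, so the highest arm beats every other arm on objective $j$ by at least $\epsilon-\lambda\epsilon/2\ge\epsilon/2$. It is therefore optimal. Each later objective differs by at most $\lambda\epsilon/2$ between any two arms, which gives (3) for $i>j$. For $2\le i\le j$, the left side of (3) is nonpositive and the right side is zero. $\blacksquare$

### Proof of Theorem 1

We first recall the classical bound $\mathfrak R\ge\sqrt{dT}/8$. Draw $\theta^1$ uniformly from $\{\pm\delta\}^d$ with $\delta=\frac12\sqrt{d/T}$, and let the other objectives vanish. Offer each coordinate vector together with its negative for $\lfloor T/d\rfloor$ rounds, and offer $\{0\}$ afterwards. The two signs of a coordinate give transcripts with KL divergence at most $1/2$, hence TV at most $1/2$. So in each of at least $T/2$ rounds, the agent loses $2\delta$ with probability at least $1/4$.

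This proves the theorem for bounded $d$. For large $d$, we may assume $\lambda\le1$, since increasing $\lambda$ enlarges the class of environments. By the definitions of $\epsilon,q,J$ and $r$, it suffices to prove
$$\mathfrak R\ge\frac{\lambda\epsilon T}{160\sqrt r}.\tag{11}$$
If $\lambda\epsilon<20\sigma\sqrt r$, the classical bound already implies (11). Assume the opposite, so that Proposition 1(b) applies.

Let $X$ count the planted sets whose first arm is highest. Let $Y$ count the rounds among the first $T'$ in which the agent plays the first arm. Put $\widetilde R=\frac{\lambda\epsilon}2(nX-Y)$. On the event of Proposition 1(b),
$$R^{J+1}(T)=\widetilde R=-R^{J+2}(T).$$
Lemma 1(b) gives $\mathbb E_+[nX]\ge T'/\sqrt r$ and $\mathbb E_-X=0$. Proposition 1(a) gives $|\mathbb E_+Y-\mathbb E_-Y|\le T'/d^2$. Hence
$$\mathbb E_+\widetilde R-\mathbb E_-\widetilde R\ge\frac{\lambda\epsilon T'}2\big(r^{-1/2}-d^{-2}\big).$$

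We now modify the environments so that they are always admissible. If some $\|\phi^j\|>1$, use zero parameters and the arm set $\{0\}$ throughout. Otherwise, follow the construction until it first proposes a set violating (3), and offer $\{0\}$ from then on.

Nothing changes on the event of Proposition 1(b). Both $|\widetilde R|$ and the modified regrets of objectives $J+1,J+2$ are always at most $\lambda\epsilon T'/2$ in absolute value. Each expectation therefore changes by at most $2\lambda\epsilon T'/d$. For large $d$,
$$\mathbb E_+R^{J+1}(T)+\mathbb E_-R^{J+2}(T)\ge\frac{\lambda\epsilon T'}2\Big(r^{-1/2}-\frac9d\Big)\ge\frac{\lambda\epsilon T}{8\sqrt r}.$$
One of the two terms is at least $\lambda\epsilon T/(16\sqrt r)$. That term is an average over admissible environments with fixed parameters, so one of them proves (11). $\blacksquare$

## Appendix C: Proofs of Lemma 2 and Theorem 2

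### Proof of Lemma 2

We show by induction that $x_t^*\in\mathcal A^i$ and that $\Delta_t^j\le4\Lambda^j\omega$ on $\mathcal A^i$ for $j\le i$. Every $x\in\mathcal A^{i-1}$ satisfies $-\Delta_t^i(x)\le4(\Lambda^i-1)\omega$. For $i=1$ this follows from optimality, and for $i\ge2$ from (3) and $\lambda\Lambda^{i-1}=\Lambda^i-1$. Thus $\hat\mu^i(x)-\hat\mu^i(x_t^*)\le(4\Lambda^i-2)\omega$, and $x_t^*$ survives. Every survivor has $\Delta_t^i(x)\le(4\Lambda^i-2)\omega+2\omega$. $\blacksquare$

### Proof of Theorem 2

If $\kappa^2d\ge T$, the bound exceeds $2T$ and is trivial. Otherwise,
$$\tfrac12\kappa\sqrt{d/T}<\epsilon_S\le\kappa\sqrt{d/T},\qquad S\le\ell.$$
Fix a stage $s$. At all times, $\log\det V_s\le d\log(1+T)$.

**An accurate forecaster.** We follow one lineage $f$ in pool $s$. At each branching, we choose its child as follows. While some $i$ and $x\in\mathcal A$ satisfy $|\langle f^i-\theta^i,x\rangle|>\epsilon_s$, apply (6) with the sign opposite to this error.

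Let $\Phi=\sum_i\|f^i-\theta^i\|_{V_s}^2$, which is initially at most $m$. At a branching, all $x\in\mathcal A$ have $\|x\|_{V_s^{-1}}\le\epsilon_s/\kappa$. Each repair therefore changes $\Phi$ by at most
$$-2\kappa^2+\frac{\kappa^4}{\epsilon_s^2}\|x\|_{V_s^{-1}}^2\le-\kappa^2.$$
So the list of repairs is finite, and the chosen child is $\epsilon_s$-accurate on $\mathcal A$ for every objective.

Now consider an update in step 1. Write $V'=V_s+xx^\top$, $\rho=\|x\|_{V'^{-1}}^2\le1$ and $\gamma=\langle f^i-\theta^i,x\rangle$. The $i$-th term of $\Phi$ changes by
$$\gamma^2+2\gamma(\xi_t^i-\gamma)+\rho(\xi_t^i-\gamma)^2.$$
Its conditional mean is at most $\rho\le\log(\det V'/\det V_s)$. Since $\Phi\ge0$, the expected total number of repairs is at most $md\ell/\kappa^2$.

Let $H$ be the total decrease of $\log w(f)$ caused by branching. Each repair costs at most $\log(4KmT)$, and the factors $1-\frac1{2T}$ cost at most $1$ in total. Hence
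$$k\,\mathbb EH\le k+d\ell\kappa^2\le2d\ell\kappa^2.\tag{12}$$

**Its winnings.** We have $\log(1+\tanh\beta)=\beta-\log\cosh\beta\ge\beta-\beta^2/2$. By concavity of the logarithm, update (7) changes $\log w(f)$ by at least
$$\sum_gw(g)\big(\beta(f,g)-\beta(f,g)^2/2\big).\tag{13}$$
Suppose that $g$ disagrees with $f$, and write $\beta(f,g)=\epsilon_sZ/(6k)$. The accuracy of $f$ gives $\epsilon_s\le\mathbb EZ\le2$. Thus $\mathbb EZ^2\le2k+4\le6k$, and
$$\mathbb E\big[\beta(f,g)-\beta(f,g)^2/2\big]\ge\frac{\epsilon_s^2}{12k}.$$

Call step 4 a *failure* if the sampled $g$ disagrees with $f$. After a branching, let $\pi$ be the total weight that disagrees with $f$. The conditional probability of a failure is at most $\pi$. A bet takes place with probability $\epsilon_S/\epsilon_s$, so the conditional expected gain in $\log w(f)$ is at least $\pi\epsilon_S\epsilon_s/(12k)$. Since $\log w(f)$ starts at zero and is never positive, the total gain is at most $H$. By (12),
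$$\mathbb E[\text{number of failures at stage }s]\le\frac{24d\ell\kappa^2}{\epsilon_S\epsilon_s}.$$

**Rounds ending at stage $s$.** Each play in step 1 raises $\log\det V_s$ by at least $\epsilon_s^2/(2\kappa^2)$. There are thus at most $2d\ell\kappa^2/\epsilon_s^2\le2d\ell\kappa^2/(\epsilon_S\epsilon_s)$ such plays. The expected number of bets is at most $T\epsilon_S/\epsilon_s$.

**Summation.** Charge each round to the first stage $s$ at which it ends or has a failure. At every earlier stage $s'$, the sampled forecaster was $5\epsilon_{s'}$-accurate. By Lemma 2, every arm entering stage $s$ has $\Delta_t^i\le40\Lambda^i\epsilon_s$. For $s=1$, this follows from $\Delta_t^i\le2$. The played arm is one of these arms. Therefore
$$\mathbb E\sum_t\max\{\Delta_t^i(x_t),0\}\le40\Lambda^iS\Big(T\epsilon_S+\frac{26d\ell\kappa^2}{\epsilon_S}\Big)\le2120\,\Lambda^i\ell^2\kappa\sqrt{dT}.\qquad\blacksquare$$

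## Appendix D: Proof of Theorem 3

An *expert* is a pair $f=(i,\vartheta)$, where $i\in[m]$ and $\vartheta$ belongs to a $1/T$-net of the unit ball of size at most $(3T)^d$. Start with uniform weights $w$. Put $H=d\log(3T)+\log m$ and $\eta=\sqrt{H/T}$. We may assume $\eta\le1$, since the bound is otherwise trivial. Rounds with one arm are ignored.

**The algorithm.** Given arms $x,x'$, let $\delta_f$ be $\langle\vartheta,x-x'\rangle$ soft-thresholded at $2/T$. Put
$$A=\sum_{\delta_f>0}w(f)\delta_f,\qquad A'=\sum_{\delta_f<0}w(f)|\delta_f|,$$
naming the arms so that $A\ge A'$. Play $x'$ with probability $\pi=\min\{1/2,\eta/A\}$, and otherwise play $x$. Let $\hat\delta^i$ equal $y_t^i/(1-\pi)$ if $x$ is played, and $-y_t^i/\pi$ if $x'$ is played. This is an unbiased estimate of $\delta^i=\langle\theta^i,x-x'\rangle$.

For $f=(i,\cdot)$ and $g=(j,\cdot)$ with $\delta_f\delta_g<0$, put
$$\beta(f,g)=\frac{\pi(\delta_f-\delta_g)}{60}\,Z,\qquad Z=\hat\delta^i+\hat\delta^j-\frac{\delta_f+\delta_g}2.$$
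Put $\beta(f,g)=0$ for other pairs. Apply (7), multiply each weight by $1+\eta\pi|\delta_f|$, and normalize. Update (7) preserves the total weight and at most doubles each weight. So the normalizer is at most $1+2\eta\pi(A+A')\le1+4\eta^2$.

**Analysis.** Fix $i$ and an expert $f=(i,\vartheta)$ with $\|\vartheta-\theta^i\|\le1/T$. Then $\delta_f$ lies between $0$ and $\delta^i$, and $|\delta_f|\ge|\delta^i|-4/T$. Since $\lambda=0$, no two of the $\delta^j$ have opposite signs. Hence, whenever $\delta_f\delta_g<0$,
$$(\delta_f-\delta_g)\,\mathbb EZ\ge\frac{(\delta_f-\delta_g)^2}2,\qquad\mathbb EZ^2\le\frac{16}\pi+25\le\frac{30}\pi.$$
It follows that
$$\mathbb E\big[\beta(f,g)-\beta(f,g)^2/2\big]\ge\frac{\pi(\delta_f-\delta_g)^2}{240}\ge\frac{\pi|\delta_f\delta_g|}{60}.$$
By (13), betting never decreases $\log w(f)$ in expectation. The factor $1+\eta\pi|\delta_f|$ increases it by at least $\eta\pi|\delta_f|/2$.

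Let $\rho_t$ be $|\delta_f|$ times the probability of playing the arm that $f$ ranks lower. If $\delta_f<0$ and $\pi<1/2$, betting gains at least $\pi A|\delta_f|/60=\eta|\delta_f|/60\ge\eta\rho_t/60$ in expectation. In all other cases, $\rho_t=\pi|\delta_f|$. So in every round, the expected increase of $\log w(f)$ is at least $\eta\rho_t/60-4\eta^2$.

The total increase is at most $H$, and the expected regret of objective $i$ in round $t$ is at most $\rho_t+4/T$. Therefore
$$\mathbb ER^i(T)\le4+\frac{60}\eta\big(H+4\eta^2T\big)=4+300\sqrt{TH}.\qquad\blacksquare$$
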